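# Dynamic Pricing without Price Experiments: Optimal Regret under Unknown Price Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature-based dynamic pricing when the seller does not know its customers' price sensitivity, and may not know the noise distribution either. The best available guarantees are of order $\sqrt T$ and rely on forced price experiments. We determine when this cost must be paid. Following the marginal likelihood approach of Bhuyan et al. (2023), we integrate a latent Gaussian preference shock out of the utility. This makes the purchase curve real-analytic. We prove that, for such curves, optimal prices alone identify everything that arbitrary price experiments could identify, as soon as the features shift the mean utility. If the features affect demand at every price, greedy maximum likelihood pricing then has regret $O(\log T)$ in every regular parametric family with log-concave noise. For probit and logit demand with a feature effect of size $h$, the minimax regret has exact order $\min\{\sqrt T,\,h^{-4}\log(2+h^8T)\}$. The optimal Bayes regret with $d$ features is therefore of order $T^{(4-d)/8}$ for $d\le3$, $\log^2T$ for $d=4$, and $\log T$ for $d\ge5$.

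## 1 Introduction

Online sellers routinely adapt prices to customer features while learning demand from sales. Regret in this problem is logarithmic in the horizon $T$ when the price sensitivity and the noise distribution are known (Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021). If even the noise scale is unknown, the known upper and lower bounds have order $\sqrt T$, and the policies that attain them deliberately post prices they believe to be wrong.

These lower bounds concern the worst case. Xu and Wang (2021) note that theirs leaves room for smaller regret on subclasses of instances. In this work we ask which instances require $\sqrt T$ regret, and whether customer heterogeneity can replace price experiments on the others. The difficulty is that a greedy price is a deterministic function of the features, so variation in the features need not separate the effect of price from the effect of the features.

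### 1.1 Streamed Feature-based Set-up

At time $t$ the seller observes $X_t\in\mathbb R^d$, posts a price $p_t\in[0,P]$, and observes a purchase indicator $Y_t$. Given the past, $X_t$ and $p_t$, the purchase probability is $q_\theta(X_t,p_t)$, where
$$q_\theta(x,p)=F_\theta\big(A_\theta(x)-B_\theta(x)\,p\big).\tag{1}$$
The mean utility $A_\theta$ and the price sensitivity $B_\theta$ are affine in $x$, and $F_\theta$ is a distribution function. All three may depend on the unknown $\theta\in\Theta$.

Let $p_\theta(x)$ maximize $\mathrm{Rev}_\theta(x,p)=p\,q_\theta(x,p)$. The regret of a policy is
$$\mathcal R_T(\theta)=\mathbb E\sum_{t=1}^T\big\{\mathrm{Rev}_\theta(X_t,p_\theta(X_t))-\mathrm{Rev}_\theta(X_t,p_t)\big\},\qquad T\ge2 .$$
A period is *greedy* if $p_t=p_{\hat\theta_t}(X_t)$ for the current estimate $\hat\theta_t$.

### 1.2 Gaussian Shocks and Uninformative Prices

Bhuyan et al. (2023) study customer segments whose preferences receive spatially correlated Gaussian shocks. They integrate the shocks out, fit the resulting marginal probit likelihood by projected stochastic gradient descent (PSGD), and price greedily although the price sensitivity is unknown. They then bound the revenue loss through the prediction error *at the policy's own prices*. We adopt this plan.

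One step needs a new argument. For estimation errors $\Delta_m$ and $\Delta_b$, their appendix equates $(x'\Delta_m+p\Delta_b)^2$ with $(x'\Delta_m)^2+p^2\Delta_b^2$. The omitted cross term can cancel both squares, and it does so at an uninformative price. We do not use that identity. We show instead that Gaussian marginalization rules out such cancellation across heterogeneous customers, and we quantify by how much.

### 1.3 Our Contributions and Related Work

Theorem 3.1 is a nonparametric identification result. A model with non-constant mean utility that predicts sales correctly at its own optimal prices must be correct at all prices.

Theorem 3.2 deduces $O(\log T)$ regret in regular parametric families, at every instance with non-constant mean utility. Under a slightly stronger condition no experiments are needed, and greedy pricing has sublinear regret even over a nonparametric class of noise laws.

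Theorem 3.3 gives the transition from $\sqrt T$ to $\log T$ up to constants. Corollary 3.4 gives the resulting Bayes rates. To our knowledge, no $o(\sqrt T)$ guarantee was previously known for (1) with unknown mean utility and sensitivity, short of assuming side information or an informative price design.

**1) Pricing with unknown sensitivity.** Broder and Rusmevichientong (2012) derive the $\sqrt T$ lower bound from uninformative prices. With features, rates of this order appear in Javanmard and Nazerzadeh (2019), Ban and Keskin (2021), Xu and Wang (2024) and Zhao et al. (2024). Chai et al. (2024) remove the dimension from the leading $\sqrt T$ term for linear demand. Chai et al. (2026) use feature diversity and greedy prices to learn a smooth noise law, reaching $\sqrt T$ under enough smoothness. Our results are consistent with the worst-case bounds and show where the hard instances lie.

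**2) Greedy learning.** Without features, greedy estimation can converge to a wrong decision (Lai and Robbins, 1982; den Boer and Zwart, 2014). Logarithmic regret is known for well-separated families (Broder and Rusmevichientong, 2012), and when demand at an incumbent price is given (Keskin and Zeevi, 2014; Qiang and Bayati, 2016). Bastani et al. (2021) obtain free exploration from diverse covariates with finitely many arms. Slivkins et al. (2025) relate the success of greedy algorithms to a self-identifiability property. We prove a property of that kind for pricing.

**3) Identification through functional form.** Curvature of the Mills ratio is a classical source of identification in selection models (Heckman, 1979), as is behavior at extreme covariates (Chamberlain, 1986). Our arguments are related to both. Our features are bounded, however, and the extreme region is reached only by analytic continuation.

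## 2 Proposed Marginal Likelihood Algorithms

### 2.1 Assumptions

**Assumption 2.1.** The $X_t$ are i.i.d., independent of the past, and supported on a compact set $\mathcal X$. Their law dominates a positive multiple of Lebesgue measure on some open ball $\mathcal B$.

The seller need not know this law.

**Assumption 2.2.** The set $\Theta$ is a compact metric space. Each $F_\theta$ is real-analytic on $\mathbb R$ and has a log-concave density $f_\theta$. The functions $F_\theta(w)$ and $f_\theta(w)$ are jointly continuous in $(\theta,w)$. The coefficients of $A_\theta$ and $B_\theta$ are continuous in $\theta$, and $B_\theta>0$ on $\mathcal X$.

Optimal prices are then bounded, and we take $P$ so that they are at most $P-1$. For logarithmic rates we also need parametric regularity.

**Assumption 2.3.** The set $\Theta\subset\mathbb R^D$ is convex. The coefficients of $A_\theta,B_\theta$ and the map $(\theta,w)\mapsto F_\theta(w)$ are $C^3$ for $\theta$ in a neighborhood of $\Theta$. At the true $\theta$:

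- $\nabla_\theta F_\theta(w)$ is real-analytic in $w$ and tends to zero as $w\to\infty$;
- $q_{\theta'}\equiv q_\theta$ implies $\theta'=\theta$, and $v'\nabla_\theta q_\theta\equiv0$ implies $v=0$.

The last condition asks only that $\theta$ be identifiable from *unrestricted* price experiments.

### 2.2 Reparameterization

Suppose that a customer buys when
$$A(X_t)-B(X_t)p_t+\alpha_t+\xi_t>0,$$
where $\alpha_t\sim N(0,\tau^2)$, $\tau>0$, is a preference shock and $\xi_t$ is independent log-concave noise. Integrating them out gives (1) with
$$F(w)=\mathbb E\,\Phi\big((w+\xi)/\tau\big).\tag{2}$$
This function is real-analytic, being a Gaussian convolution. Its density is log-concave by Prékopa's theorem.

For fixed $\tau$, Assumption 2.2 allows the law of $\xi$ to range over *all* log-concave laws with second moment at most a given constant, because this set, with point masses included, is weakly compact. For a fixed law of $\xi$, Assumption 2.3 allows $\tau$ to be unknown whenever it is identifiable, since $\partial_\tau F=\tau f'$.

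If $\xi$ is Gaussian, dividing by the unknown marginal standard deviation gives the probit model of Bhuyan et al. (2023). Accordingly, we define the **standard model** by
$$q_\theta(x,p)=F(a+\mu'x-bp),\qquad \theta=(a,\mu,b)\in[a_-,a_+]\times\{|\mu|\le1\}\times[b_-,b_+],\tag{3}$$
where $F$ is normal or logistic, $a_-<a_+$ and $0<b_-<b_+$. It satisfies Assumptions 2.2 and 2.3.

### 2.3 Optimal Pricing

We drop the subscript $\theta$ where possible, and put $R=F/f$.

**Proposition 2.1.** *The map $w\mapsto w+R(w)$ has an increasing real-analytic inverse $\omega:\mathbb R\to\mathbb R$. Let $g(u)=u-\omega(u)=R(\omega(u))>0$. Then:*

1. *$p_\theta(x)=g(A(x))/B(x)$, and the purchase probability at this price is $F(\omega(A(x)))$.*
2. *The revenue lost by posting $p\in[0,P]$ lies between $c\,(p-p_\theta(x))^2$ and $C\,(p-p_\theta(x))^2$.*
3. *As $u\to\infty$, we have $\omega(u)\to\infty$, $\omega(u)=o(u)$ and $u f(\omega(u))\to1$.*
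4. *In the standard model, $0<g'<1$ and $g''>0$.*

### 2.4 Proposed Pricing Policies

Let $\ell_t(\theta')$ be the negative log-likelihood of $Y_t$ under (1).

> **Algorithm 1 (greedy marginal likelihood pricing).** At time $t$, choose a measurable minimizer $\hat\theta_t$ of $\sum_{s<t}\ell_s$ over $\Theta$, and post $p_{\hat\theta_t}(X_t)$.
>
> *Optional safeguard.* Let $k_t$ count the experiments before time $t$. If $k_t|\nabla A_{\hat\theta_t}|\le\log t$, experiment instead by drawing $p_t$ uniformly from $[0,P]$.

In the standard model, the next policy also handles arbitrarily weak features.

> **Algorithm 2 (experiments only under weak features).** Epoch $k=0,1,\dots$ has length $n_k=2^k$. Let $\theta_k=(a_k,\mu_k,b_k)$ maximize the likelihood of epoch $k-1$ over $\Theta$, with $\theta_0$ arbitrary. Post
> $$p_t=p_{\theta_k}(X_t)+s_k\zeta_t,\qquad s_k=n_k^{-1/4}\,\mathbf 1\{|\mu_k|\le n_k^{-1/8}\},$$
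> where the $\zeta_t\in\{0,1\}$ are independent fair coins.

Neither policy uses $T$ or the size of the feature effect.

## 3 Theoretical Results

Assumptions 2.1 and 2.2 hold throughout. Constants in Theorem 3.2 may depend on the instance. In Sections 3.2 and 3.3 they depend only on $F$, $\Theta$, $P$, $d$ and the feature law.

### 3.1 Upper Bound on Regret of the Greedy Policy

**Theorem 3.1.** *Let $q(x,p)=F(A(x)-B(x)p)$ be as in Assumption 2.2, with optimal price $p^*(x)$ and $\nabla A\ne0$.*

*(a) Let $q^\circ(x,p)=G(A^\circ(x)-B^\circ(x)p)$, where $A^\circ,B^\circ$ are affine and $G$ is a real-analytic distribution function with finite second moment. If $q^\circ(x,p^*(x))=q(x,p^*(x))$ on $\mathcal B$, then $q^\circ\equiv q$.*

*(b) Let $\dot A,\dot B$ be affine, and let $\dot F$ be real-analytic on $\mathbb R$ with limit zero at $+\infty$. Put*
$$\dot q(x,p)=f(A-Bp)\,(\dot A-\dot Bp)+\dot F(A-Bp).$$
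*If $\dot q(x,p^*(x))=0$ on $\mathcal B$, then $\dot q\equiv0$.*

Part (a) excludes wrong models that confirm themselves. Part (b) excludes directions of zero Fisher information at the optimal prices.

We say that *the features matter at every price* if
$$\nabla A_\theta-p\,\nabla B_\theta\neq0\qquad\text{for all }p\ge0.\tag{4}$$
With a common price sensitivity, this just says $\nabla A_\theta\ne0$. With feature-dependent sensitivity and $d\ge2$, it holds for almost every choice of coefficients.

**Theorem 3.2.**

*(a) Under (4), Algorithm 1 without the safeguard has $\mathcal R_T(\theta)=o(T)$.*

*(b) Under (4) and Assumption 2.3, it has $\mathcal R_T(\theta)=O(\log T)$.*

*(c) Under Assumption 2.3, Algorithm 1 with the safeguard has $\mathcal R_T(\theta)=O(\log T)$ whenever $\nabla A_\theta\neq0$.*

Linear and exponential demand behave differently. For them $R$ is affine on the relevant range, and hence so is $g$. This is the constant pass-through case of Bulow and Pfleiderer (1983). The direction $(\dot A,\dot B)=(g(A),B)$ is then invisible at optimal prices, however diverse the features are. By (2) and Theorem 3.1, a Gaussian utility shock of any positive variance removes this degeneracy.

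### 3.2 Matching Lower Bound for Any Data-driven Policy

In the standard model, let $\Theta_h=\{\theta\in\Theta:h/2\le|\mu|\le h\}$ and
$$\Gamma_T(h)=\min\big\{\sqrt T,\ h^{-4}\log(2+h^8T)\big\},\qquad\Gamma_T(0)=\sqrt T .$$

**Theorem 3.3.** *For all $h\in[0,1]$ and $T\ge2$, Algorithm 2 satisfies*
$$\sup_{\theta\in\Theta_h}\mathcal R_T(\theta)\le C\,\Gamma_T(h).$$
*Every policy, even one that knows $h$ and $T$, satisfies*
$$\sup_{\theta\in\Theta_h}\mathcal R_T(\theta)\ge c\,\Gamma_T(h).$$

Regret of order $\sqrt T$ is thus necessary exactly when $h=O(T^{-1/8})$.

**Corollary 3.4.** *Let $d\ge1$, and let $\theta$ have a prior density bounded above and away from zero on $\Theta$. The smallest Bayes regret in the standard model has order*
$$T^{(4-d)/8}\ \ (d=1,2,3),\qquad\log^2T\ \ (d=4),\qquad\log T\ \ (d\ge5).$$
*Algorithm 2 attains these orders. For $d\ge4$, so does a policy that is greedy in every period.*

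### 3.3 Gradient-based Policies and Drifting Parameters

The next lemma replaces the identity discussed in Section 1.2. Write $z_{\theta'}(x)=(1,x,-p_{\theta'}(x))$.

**Lemma 3.5.** *In the standard model, let $\tilde\theta\in\Theta$ have feature coefficient $\tilde\mu$. For all $\Delta\in\mathbb R^{d+2}$ and $\theta\in\Theta$,*
$$\mathbb E\big(\Delta'z_{\tilde\theta}(X)\big)^2\ge c|\tilde\mu|^4|\Delta|^2,\qquad \mathbb E\big((\tilde\theta-\theta)'z_{\tilde\theta}(X)\big)^2\ge c|\mu|^4|\tilde\theta-\theta|^2 .$$

**Proposition 3.6.** *In the standard model, let the true parameter follow a deterministic sequence $\theta^{(t)}\in\Theta$ with $|\mu^{(t)}|\ge h>0$. Greedy pricing with any estimates $\hat\theta_t\in\Theta$ computed from the past has regret at most*
$$Ch^{-4}\,\mathbb E\sum_{t=1}^T\big\{\ell_t(\hat\theta_t)-\ell_t(\theta^{(t)})\big\}.$$
*For PSGD with step size $t^{-1/2}$, this is at most*
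$$Ch^{-4}\Big(\sqrt T+\sum_{t<T}\sqrt t\,|\theta^{(t+1)}-\theta^{(t)}|\Big).$$
*For a fixed parameter and the online Newton step, it is at most $Ch^{-4}\log T$.*

The proposition can be applied separately to each segment of a network. Correlation between the segments' simultaneous shocks does not affect it, because expected regrets add. The benchmark knows the parameters but not the current shocks.

## 4 Outline of Proofs and Overview of Techniques

### 4.1 Proof Sketch of Theorems 3.1 and 3.2

Agreement between two models at optimal prices is an analytic identity along each line in feature space. It therefore extends to customers of arbitrarily high mean utility $u$. The optimal price extracts almost all of their utility and leaves the surplus $\omega(u)=o(u)$.

A model with a different trade-off between utility and price would leave a surplus or a deficit of order at least $u$. A deficit would drive sales to zero. A surplus would force $1-F$ to vanish at a finite point. Both are impossible.

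Compactness then shows that the estimate spends $O(\log T)$ periods away from the truth. Near the truth the information is nonsingular, so the squared error is $O(1/t)$.

### 4.2 Proof Sketch of Theorem 3.3

The affine part of the optimal price is confounded with the features. Its nonlinear part has size $h^2$, so each period supplies information of order $h^4$ about the sensitivity. Further information costs a proportional amount of revenue. Hence the regret $r$ of any policy obeys
$$r\ge c\sum_{t=0}^{T-1}\frac1{1+r+th^4}.\tag{5}$$
Solving (5) gives the lower bound. Algorithm 2 experiments only when the estimated free information per period falls below $n_k^{-1/2}$.

## 5 Discussion and Future Work

In the parametric models studied here, unknown price sensitivity forces $\sqrt T$ regret only when the features have almost no effect on mean utility.

The result relies on correct specification. It also uses the fact that purchase probabilities saturate at one. If demand were $\lambda F(A-Bp)$ with unknown market size $\lambda$, the direction $(\dot\lambda,\dot B)=(\lambda,B)$ would be invisible at optimal prices, by the first-order condition.

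Several questions remain. The constants in Theorem 3.2 come from compactness and may be large, and the likelihood need not be concave when the noise shape is unknown. We have not optimized the dependence on $d$. Finally, we have found the exact transition only for a common price sensitivity.

## A Organization of the Appendix

Appendix B proves the three theorems. Appendix C proves the remaining statements. The proofs of Proposition 2.1 and Lemma 3.5 do not depend on Appendix B.

## B Detailed Proofs of Theorems 3.1, 3.2 and 3.3

### B.1 Proof of Theorem 3.1

Take a line through $\mathcal B$ that is not orthogonal to $\nabla A$, and parametrize it by $u=A(x)$. Write $w=\omega(u)$, so that $Bp^*=u-w=F(w)/f(w)$.

**Part (a).** Along the line, $A^\circ=a_0+a_1u$, and $M(u)=B^\circ/B$ is a ratio of affine functions. On an open interval of $u$, the hypothesis reads
$$G(y(u))=F(\omega(u)),\qquad y(u)=a_0+a_1u-M(u)\,(u-\omega(u)).\tag{6}$$
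By analyticity, (6) extends to the largest surrounding interval that contains no pole of $M$.

Suppose that $M$ has a real pole. Since $u-\omega(u)>0$, the left side of (6) tends to $0$ or $1$ as $u$ approaches the pole, while the right side has a limit in $(0,1)$. This is impossible. Hence $M(u)=c_0+c_1u$, and (6) holds on all of $\mathbb R$.

Suppose next that $c_1\ne0$ or $a_1\ne c_0$. Since $\omega(u)=o(u)$, we have $|y(u)|\ge\varepsilon u$ for some $\varepsilon>0$ and all large $u$. The right side of (6) tends to one, so in fact $y(u)\ge\varepsilon u$. Chebyshev's inequality and Proposition 2.1(3) give
$$1-F(w)=1-G(y(u))\le Cu^{-2}\le C'f(w)^2$$
for all large $w$. Therefore
$$\frac{d}{dw}\sqrt{1-F(w)}=-\frac{f(w)}{2\sqrt{1-F(w)}}\le-\frac1{2\sqrt{C'}}$$
on a half-line. No positive function can satisfy this. So $c_1=0$ and $a_1=c_0$.

The conclusion holds for every line considered, and their directions span $\mathbb R^d$ at each point of $\mathcal B$. Thus $B^\circ=cB$ and $A^\circ=a+cA$ for constants $a,c$. Equation (6) becomes $G(a+cw)=F(w)$ for all $w$. Hence
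$$q^\circ=G\big(a+c(A-Bp)\big)=F(A-Bp)=q .$$

**Part (b).** Now write $\dot A=a_0+a_1u$ and $M=\dot B/B$ along the line. The hypothesis says that, on an interval,
$$M(u)=\frac{f(w)(a_0+a_1u)+\dot F(w)}{F(w)}.\tag{7}$$
The right side is analytic in $u$ on $\mathbb R$, so $M$ has no real pole and (7) holds everywhere. The right side also tends to $a_1$ as $u\to\infty$. A ratio of affine functions with no real pole and a finite limit is constant, so $M\equiv a_1$.

As before, $\dot B=cB$ and $\dot A=a+cA$. Substituting $uf(w)=wf(w)+F(w)$ in (7) gives
$$f(w)(a+cw)+\dot F(w)=0\qquad\text{for all }w .$$
At $w=A(x)-B(x)p$, the left side equals $\dot q(x,p)$. ∎

### B.2 Proof of Theorem 3.2

Let $\mathcal F_{s-1}$ be the history before $X_s$ arrives, and put $q_s=q_\theta(X_s,p_s)$. Define
$$\delta_s(\theta')=q_{\theta'}(X_s,p_s)-q_s,\qquad\epsilon_s=\frac{Y_s-q_s}{q_s(1-q_s)},\qquad Z_s(\theta')=\delta_s(\theta')^2-2\epsilon_s\delta_s(\theta').$$
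By compactness, the $\epsilon_s$ are bounded. Set
$$e_s(\theta')=\mathbb E[\delta_s(\theta')^2\mid\mathcal F_{s-1}]=\mathbb E[Z_s(\theta')\mid\mathcal F_{s-1}].$$
In a greedy period, $e_s(\theta')=\mathcal E(\theta',\hat\theta_s)$, where
$$\mathcal E(\theta',\theta'')=\mathbb E\big[(q_{\theta'}-q_\theta)^2\big(X,p_{\theta''}(X)\big)\big]$$
is continuous on $\Theta^2$.

**Step 1: a likelihood bound.** The Bernoulli log-likelihood has second derivative at most $-1$ in the success probability. Hence $\ell_s(\theta')-\ell_s(\theta)\ge Z_s(\theta')/2$, and
$$\sum_{s<t}Z_s(\hat\theta_t)\le0.\tag{8}$$

For fixed $\theta'$, we have $|Z_s|\le C$ and $\mathbb E[Z_s^2\mid\mathcal F_{s-1}]\le Ce_s$. A small constant $\lambda>0$ therefore satisfies $\mathbb E[e^{-\lambda Z_s}\mid\mathcal F_{s-1}]\le e^{-\lambda e_s/2}$. By Markov's inequality,
$$\mathbb P\Big(\sum_{s<t}(e_s/2-Z_s)\ge y/\lambda\Big)\le e^{-y}.$$

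Let $N(\varepsilon)<\infty$ be the covering number of $\{q_{\theta'}:\theta'\in\Theta\}$ in the supremum norm on $\mathcal X\times[0,P]$. Put
$$\Lambda_t=1+\log t+\inf_{\varepsilon>0}\{\log N(\varepsilon)+\varepsilon t\}.$$
This sequence is nondecreasing and $o(t)$. Under Assumption 2.3 it is $O(\log t)$.

Replacing $\theta'$ by its nearest point in an $\varepsilon$-net changes $e_s$ and $Z_s$ by at most $C\varepsilon$. A union bound and (8) thus give events $\Omega_t$, with $\mathbb P(\Omega_t^c)\le t^{-2}$, on which
$$\sum_{s<t}e_s(\hat\theta_t)\le C\Lambda_t.\tag{9}$$
The total number $Q$ of periods in which $\Omega_t$ fails has $\mathbb EQ\le2$.

**Step 2: self-confirming models.** Suppose that $\mathcal E(\theta',\theta')=0$. By Assumption 2.1 and continuity, $q_{\theta'}$ and $q_\theta$ agree at $(x,p_{\theta'}(x))$ for all $x\in\mathcal B$.

If $\nabla A_{\theta'}\ne0$, Theorem 3.1(a), applied with $q=q_{\theta'}$ and $q^\circ=q_\theta$, gives $q_{\theta'}\equiv q_\theta$.

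If $\nabla A_{\theta'}=0$, then $p_{\theta'}=\gamma/B_{\theta'}$ for a constant $\gamma>0$, and the predicted purchase probability is constant. Since $F_\theta$ is strictly increasing, there is a constant $c$ such that
$$(A_\theta-c)\,B_{\theta'}=\gamma B_\theta$$
as polynomials. Under (4), $A_\theta$ is non-constant, so comparing degrees shows that $B_{\theta'}$ is constant. Then $\nabla A_\theta=(\gamma/B_{\theta'})\nabla B_\theta$, which contradicts (4). This case therefore cannot occur under (4).

**Step 3: counting visits.** Let $K\subset\Theta$ be compact, with $\mathcal E(\theta',\theta')>0$ on $K$. We claim that
$$\#\{t\le T:\ t\text{ is greedy},\ \hat\theta_t\in K,\ \Omega_t\text{ holds}\}\le C_K\Lambda_T.\tag{10}$$
By continuity, finitely many sets cover $K$ such that $\mathcal E(\theta',\theta'')\ge c>0$ whenever $\theta',\theta''$ lie in the same set. Consider the last counted visit to one of these sets. Each earlier counted visit contributes at least $c$ to the left side of (9). This proves (10).

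**Step 4: part (a).** Fix $\eta>0$, and let $K$ be the compact set of $\theta'$ for which the price rule $p_{\theta'}$ has expected one-period regret at least $\eta$. On $K$ we have $q_{\theta'}\not\equiv q_\theta$, so Step 2 allows us to apply (10). Thus
$$\mathcal R_T(\theta)\le\eta T+P\,(C_K\Lambda_T+2).$$
Divide by $T$, let $T\to\infty$, and then let $\eta\to0$.

**Step 5: most periods are near the truth.** Now impose Assumption 2.3 and $\nabla A_\theta\ne0$. By Theorem 3.1(b) and identifiability, the matrix
$$\mathbb E\big[(\nabla_\theta q_\theta)(\nabla_\theta q_\theta)'\big(X,p_{\theta''}(X)\big)\big]$$
is positive definite at $\theta''=\theta$. By continuity and Taylor expansion, there is a relatively open neighborhood $U$ of $\theta$ with
$$\mathcal E(\theta',\theta'')\ge c\,|\theta'-\theta|^2\qquad(\theta',\theta''\in U).\tag{11}$$
Shrink $U$ so that $|\nabla A_{\theta'}|\ge|\nabla A_\theta|/2$ on it.

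Call period $t$ *good* if it is greedy and $\hat\theta_t\in U$. Let $J_T$ count the other periods up to $T$. We claim that
$$J_T\le C\log(eT)+Q.\tag{12}$$
In part (b), this follows from Step 2, identifiability, and (10) with $K=\Theta\setminus U$.

In part (c), every experiment $s$ has $e_s(\theta')\ge c$ on $\Theta\setminus U$. Indeed, $q_{\theta'}-q_\theta$ is analytic in $(x,p)$ and not identically zero, and $\Theta\setminus U$ is compact. So (9) shows that $k_t\le C\log t$ whenever $t\ge2$, $\Omega_t$ holds and $\hat\theta_t\notin U$. There are now two kinds of non-good periods $t\ge2$ at which $\Omega_t$ holds.

- *Experiments.* If $\hat\theta_t\notin U$, we have just seen that $k_t\le C\log t$. If $\hat\theta_t\in U$, the safeguard's rule gives the same bound. There are therefore $O(\log T)$ such periods.
- *Greedy periods with $\hat\theta_t\notin U$.* Here $|\nabla A_{\hat\theta_t}|>(\log t)/k_t\ge1/C$. The first case of Step 2 lets us apply (10) with $K=\{\theta'\notin U:|\nabla A_{\theta'}|\ge1/C\}$.

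This proves (12).

**Step 6: the error near the truth.** Write $\delta_s(\theta')=(\theta'-\theta)'\bar v_s(\theta')$, where $\bar v_s(\theta')$ averages the parameter gradient of $q$ at $(X_s,p_s)$ over the segment from $\theta$ to $\theta'$. Then
$$\sum_{s<t}(e_s-Z_s)(\theta')=(\theta'-\theta)'M_t(\theta'),\qquad M_t=\sum_{s<t}\big\{\mathbb E[\delta_s\bar v_s\mid\mathcal F_{s-1}]-\delta_s\bar v_s+2\epsilon_s\bar v_s\big\}.$$
The summands of $M_t$ are martingale differences that are uniformly bounded and Lipschitz in $\theta'$. By Azuma's inequality, each coordinate of $M_t/\sqrt t$ has sub-Gaussian values and increments on the bounded set $\Theta\subset\mathbb R^D$. Dudley's chaining bound gives $\mathbb E\sup_\Theta|M_t|^2\le Ct$.

Suppose that $t\ge4$ is good and $J_{t-1}\le t/4$. By (8) and (11),
$$\tfrac12ct\,|\hat\theta_t-\theta|^2\le\sum_{s<t}e_s(\hat\theta_t)\le|\hat\theta_t-\theta|\sup_\Theta|M_t|.$$
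For large $t$, (12) also gives $\mathbb P(J_{t-1}>t/4)\le\mathbb P(Q>t/8)\le16/t$. Hence
$$\mathbb E\big[|\hat\theta_t-\theta|^2\,\mathbf 1\{t\text{ is good}\}\big]\le C/t .$$
Optimal prices are Lipschitz in the parameter. Proposition 2.1(2) now yields
$$\mathcal R_T(\theta)\le P\,\mathbb EJ_T+C\sum_{t\le T}t^{-1}=O(\log T).\qquad∎$$

### B.3 Proof of Theorem 3.3

**Upper bound.** Condition on the history before epoch $k$. Within the epoch, the vectors $z_t=(1,X_t,-p_t)$ are i.i.d. and bounded. Let $H=\mathbb Ez_tz_t'$, and put
$$\lambda_k=|\mu_k|^4+s_k^2\ge n_k^{-1/2}.$$
For $\Delta=(\Delta_a,\Delta_\mu,\Delta_b)$ and $\varphi=\Delta'z_{\theta_k}(X)$, we have
$$\Delta'H\Delta=\tfrac12\mathbb E\varphi^2+\tfrac12\mathbb E(\varphi-s_k\Delta_b)^2\ge c\,(\mathbb E\varphi^2+s_k^2\Delta_b^2).$$
Lemma 3.5 and inequality (14) below give $H\succeq c\lambda_kI$.

Let $\hat H$ be the empirical second moment matrix of the epoch. Since $|H^{-1/2}z_t|^2\le C/\lambda_k$ and this quantity has mean $d+2$, Chebyshev's inequality in the Frobenius norm gives
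$$\mathbb P(\hat H\not\succeq H/2)\le\frac{4\,\mathbb E|H^{-1/2}z_t|^4}{n_k}\le\frac C{n_k\lambda_k}.$$

On bounded intervals, the probit and logit losses have bounded first derivatives and second derivatives bounded away from zero. Let $S$ be the average score of the epoch at $\theta$, so that $\mathbb E\,S'H^{-1}S\le C/n_k$. For $\Delta=\theta_{k+1}-\theta$, maximization of the likelihood gives $c\,\Delta'\hat H\Delta\le S'\Delta$. When $\hat H\succeq H/2$, this implies $\Delta'H\Delta\le C\,S'H^{-1}S$. Otherwise we use the boundedness of $\Theta$. Altogether,
$$\mathbb E|\theta_{k+1}-\theta|^2\le\frac C{n_k}\,\mathbb E\lambda_k^{-1}\le Cn_k^{-1/2}.\tag{13}$$

By Proposition 2.1(2) and (13),
$$\mathcal R_T(\theta)\le C+C\sum_{k:\,n_k\le T}r_k,\qquad r_k=\mathbb E\big[n_ks_k^2+\lambda_k^{-1}\big]\le2\sqrt{n_k}.$$
This settles the case $\mu=0$. Otherwise let $m=|\mu|\in(0,1]$. By (13) and Markov's inequality,
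$$\mathbb P(|\mu_k|\le m/2)\le Cn_k^{-1/2}m^{-2}.$$
If $m\ge2n_k^{-1/8}$, then on $\{|\mu_k|>m/2\}$ we have $s_k=0$ and $\lambda_k\ge m^4/16$. Thus $r_k\le16m^{-4}+Cm^{-2}$. If $m<2n_k^{-1/8}$, then $r_k\le2\sqrt{n_k}\le32m^{-4}$.

In both cases $r_k\le C\min\{\sqrt{n_k},m^{-4}\}$. Summing over dyadic $n_k\le T$ and using $m\ge h/2$ gives $\mathcal R_T(\theta)\le C\,\Gamma_T(h)$.

**Lower bound.** We use the van Trees method (Gill and Levit, 1995). As in Keskin and Zeevi (2014), we bound the information by the regret.

Fix a density $\pi^{(1)}$ with compact support in $(a_-,a_+)\times(b_-,b_+)$ and a density $\pi^{(2)}$ with compact support in $\{1/2<|\mu|<1\}$. Take both to be squares of smooth functions. Put
$$\pi_h(\theta)=\pi^{(1)}(a,b)\,h^{-d}\pi^{(2)}(\mu/h).$$
For $h=0$, fix $\mu=0$ and omit this coordinate. Let $r$ be the Bayes regret of a given policy under $\pi_h$.

For $h$ below a small constant $h_0$, use the vector field
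$$v(\theta)=\big(g(a),\ g'(a)\mu,\ b\big).$$
With $A=a+\mu'x$, Taylor's theorem gives $\partial_vA=g(A)+O(h^2)$. Hence
$$\partial_v(A-bp)=b\,(p_\theta(x)-p)+O(h^2),$$
and
$$\partial_vp_\theta(x)=-\frac{(1-g'(A))\,g(A)}b+O(h^2)\le-c .$$
By Proposition 2.1(2), the Fisher information of one observation in direction $v$ is therefore at most a constant times the sum of its regret and $h^4$.

For $h\ge h_0$, take $v=(-1,0,0)$. Then $\partial_vp_\theta=-g'(A)/b\le-c$, and the information is at most $C\le C'h^4$. So both conclusions hold for every $h$.

Define
$$\Xi_t=\frac{\operatorname{div}(\pi_hv)}{\pi_h}-\sum_{s<t}\partial_v\ell_s(\theta).$$
The first term has second moment bounded uniformly in $h$. This is because the $\mu$-component of $v$ is a bounded multiple of $\mu$, and the law of $\mu'\nabla_\mu\log\pi_h$ does not depend on $h$. The remaining terms are martingale differences given $\theta$. It follows that
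$$\mathbb E\,\Xi_t^2\le C\big(1+r+(t-1)h^4\big).$$

Given the data and the policy's randomization, $p_t$ does not depend on $\theta$. Integration by parts in $\theta$ gives
$$\mathbb E\big[(p_t-p_\theta(X_t))\,\Xi_t\big]=\mathbb E\,\partial_vp_\theta(X_t)\le-c .$$
Apply Cauchy–Schwarz and Proposition 2.1(2), and sum over $t$. This proves (5).

The first term of (5) shows that $r\ge c$, so $1+r\le Cr$. For $h=0$ we obtain $r^2\ge cT$. For $h>0$, comparison with an integral gives
$$r\ge c\,h^{-4}\log(1+Th^4/r).$$
Either $r\ge\sqrt T$, or
$$r\ge c\,h^{-4}\log(1+h^4\sqrt T)\ge c'\,\Gamma_T(h).$$
Since $\pi_h$ is supported on $\Theta_h$, the theorem follows. ∎

## C Proofs of All Other Results and Intermediate Steps

### C.1 Proof of Proposition 2.1

The set where a log-concave density is positive is an interval. An analytic density cannot vanish on a half-line, so $f>0$ everywhere. The function $F$ is also log-concave, so $R$ is positive and nondecreasing. Thus $w+R(w)$ is an analytic bijection of $\mathbb R$ with derivative at least one.

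With $w=A-Bp$,
$$\partial_p\mathrm{Rev}=f(w)\{w+R(w)-A\}.$$
The bracket vanishes exactly at $w=\omega(A)$ and decreases in $p$ at rate at least $B$. Since $f$ is bounded away from zero on the relevant compact set, this proves (1) and the lower bound in (2). The upper bound in (2) follows from Taylor's theorem.

Log-concavity gives $f(w)\le Ce^{-cw}$ for $w\ge0$. Hence $w=o(R(w))$ and
$$(w+R(w))f(w)=wf(w)+F(w)\to1,$$
which proves (3).

Finally, $g'=R'/(1+R')$ and $g''=R''/(1+R')^3$, with the right sides evaluated at $\omega(u)$. For the normal law, $R(w)=\int_0^\infty e^{ws-s^2/2}\,ds$. For the logistic law, $R(w)=1+e^w$. In both cases $R'>0$ and $R''>0$, which proves (4). ∎

### C.2 Proof of Lemma 3.5

Let $\varphi(x)=\Delta_a+\Delta_\mu'x-\Delta_b\,p_{\tilde\theta}(x)$, and write $\|\varphi\|^2=\mathbb E\varphi(X)^2$. The vector $(1,X)$ has a positive definite second moment matrix, and prices are bounded. Therefore
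$$|\Delta|\le C\big(\|\varphi\|+|\Delta_b|\big).\tag{14}$$

The first inequality is trivial if $\tilde\mu=0$. Otherwise let $\mathcal B$ have radius $2\rho$, and put $e=\tilde\mu/|\tilde\mu|$. Second differences annihilate affine functions, and $g''\ge c$ on the relevant compact interval. So, on the concentric ball of radius $\rho$,
$$|\varphi(x+\rho e)-2\varphi(x)+\varphi(x-\rho e)|\ge c\,|\tilde\mu|^2|\Delta_b|.$$
Taking Lebesgue $L^2$ norms and using Assumption 2.1 gives $\|\varphi\|\ge c|\tilde\mu|^2|\Delta_b|$. With (14) and $|\tilde\mu|\le1$, this proves the first inequality.

For the second, take $\Delta=\tilde\theta-\theta$. Since $\Delta_b$ is bounded and $p_{\tilde\theta}$ varies by at most $C|\tilde\mu|$ over $\mathcal X$,
$$\|\varphi\|\ge\sqrt{\operatorname{Var}\varphi(X)}\ge c\,|\tilde\mu-\mu|-C|\tilde\mu|.$$
Choose a small constant $\varepsilon>0$. If $|\tilde\mu|\le\varepsilon|\mu|$, this is at least $c'|\mu|\ge c''|\mu|^2|\Delta|$, because $\Theta$ is bounded. If $|\tilde\mu|>\varepsilon|\mu|$, the first inequality applies. ∎

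### C.3 Proof of Proposition 3.6

Given the past, the expectation of $\ell_t(\hat\theta_t)-\ell_t(\theta^{(t)})$ is an average of Bernoulli Kullback–Leibler divergences. By Pinsker's inequality, positivity of $f$ and Lemma 3.5, it is at least $ch^4|\hat\theta_t-\theta^{(t)}|^2$. By Proposition 2.1(2), the one-period regret is at most $C|\hat\theta_t-\theta^{(t)}|^2$. This proves the first claim.

The losses are convex with bounded gradients. For PSGD with $\eta_t=t^{-1/2}$, the usual projection inequality (Zinkevich, 2003) gives
$$\ell_t(\hat\theta_t)-\ell_t(\theta^{(t)})\le\frac{|\hat\theta_t-\theta^{(t)}|^2-|\hat\theta_{t+1}-\theta^{(t)}|^2}{2\eta_t}+C\eta_t .$$
Replacing $\theta^{(t)}$ by $\theta^{(t+1)}$ in the second square costs at most $C|\theta^{(t+1)}-\theta^{(t)}|/\eta_t$. The remaining terms sum to $O(\sqrt T)$.

The losses are also uniformly exp-concave. For any sequence of such losses with bounded gradients on a compact convex set, the online Newton step has regret $O(\log T)$ against every fixed point of the set (Hazan et al., 2007). This gives the last claim. ∎

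### C.4 Proof of Corollary 3.4

Let $h_j=2^{-j}$ for $j\ge0$. The shell $\Theta_{h_j}$ has prior mass of order $h_j^d$. The priors $\pi_{h_j}$ of Section B.3 have disjoint supports and are bounded by $Ch_j^{-d}$, so the given prior dominates $c\sum_jh_j^d\pi_{h_j}$. By both parts of Section B.3, the optimal Bayes regret and that of Algorithm 2 have order
$$\sum_{j\ge0}h_j^d\,\Gamma_T(h_j).$$

Put $h_*=T^{-1/8}$. The shells with $h_j\le h_*$ contribute order $\sqrt T\,h_*^d=T^{(4-d)/8}$. The others contribute order
$$\sum_{h_j>h_*}h_j^{\,d-4}\log\big(2+(h_j/h_*)^8\big).$$
This sum has order $h_*^{d-4}=T^{(4-d)/8}$ for $d<4$, $\log^2T$ for $d=4$, and $\log T$ for $d>4$.

Finally, by Proposition 3.6, greedy pricing with the online Newton step has Bayes regret at most
$$C\int_0^1h^{d-1}\min\{T,\ h^{-4}\log T\}\,dh .$$
This is $O(\log^2T)$ for $d=4$ and $O(\log T)$ for $d\ge5$. ∎
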